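# Calendar Arbitrage in Option-Implied Term Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Option-implied variance, skewness, and kurtosis are reported as curves in maturity. This paper asks when such curves can come from one arbitrage-free option surface. For simple returns on a finite maturity grid, a forward version of Pearson's inequality is sufficient, given a side condition that keeps prices positive. It comes from a criterion, stated in Boolean cumulants, that covers moments of every order. Examining a fixed number of maturities at a time cannot decide the question, and the shortfall can be measured exactly. Under the side condition, and for any $k\ge2$, replacing kurtosis by $\alpha\times\text{kurtosis}+\beta$ (with $\alpha,\beta\geq 0$) repairs all curves that are arbitrage-free on every $k$ maturities if and only if $\alpha\ge3/2$ and $\beta\ge1$. Tests on boundedly many maturities also fail for the VIX together with log-return variance and skewness.

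JEL classification: C14, G12, G13

Key words: Boolean cumulants, calendar arbitrage, convex order, kurtosis, skewness, term structures, VIX

## 1 Introduction

The VIX, the simple variance index of Martin (2017), and the skewness and kurtosis measures of Bakshi et al. (2003) are all built from prices of option spanning portfolios. Each can be computed at many horizons. Vogt (2014) estimates the resulting term structures from a sieve of state-price densities, which makes put prices increasing and convex in the strike at every maturity. The sieve does not impose the absence of arbitrage between maturities.

This leaves a basic question. Given curves for variance, skewness, and kurtosis, does any arbitrage-free option surface produce them? For complete smiles the answer is local, since it is enough to compare neighboring maturities (Strassen (1965)). For finitely many call quotes, the known conditions involve at most three options at a time (Carr and Madan (2005), Davis and Hobson (2007), Cousot (2007)). Spanning portfolios reveal only a few averages of each smile. The smile that reconciles a maturity with its predecessor may therefore differ from the one that reconciles it with its successor.

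I first give an explicit sufficient condition for simple-return moments on a finite maturity grid. It says that the increments of the *Boolean cumulants* are moment sequences, subject to one budget constraint that keeps prices positive. It applies to moments of any order and is also necessary when there is a single maturity. At order four it yields a forward version of Pearson's inequality, to which a VIX curve can be added.

The main result, Proposition 4, measures what local tests miss. Suppose that the three curves satisfy the budget constraint and are arbitrage-free on every set of $k\ge 2$ maturities. They can still admit an arbitrage. Replacing kurtosis by $\tfrac32\times\text{kurtosis}+1$ always removes it, and neither constant can be lowered, however large $k$ is. In this worst-case sense, examining a hundred maturities at a time does no better than examining adjacent calendar spreads.

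Three further results complete the picture. On $n$ maturities, the smallest total slack that arbitrage-free curves can leave in the calendar inequalities, relative to squared terminal variance, is of order $n^{-2/3}$. Local tests also fail for the VIX combined with the quadratic and cubic log contracts. Finally, suitably chosen term structures of these three portfolios, on a sequence of maturities increasing to $T$, force the smile at $T$ to equal any prescribed smile with finite portfolio prices.

Earlier work on moment prices has mostly concerned one maturity. The static restriction is due to Pearson (1916). Bertsimas and Popescu (2002) relate moments to option prices, Davis et al. (2014) bound a weighted variance swap using co-maturing puts, and Gormsen and Jensen (2023) and De Vries (2026) estimate implied moments. Across dates, Kolesnikov et al. (2026) treat a known first marginal with finitely many call prices on the second, and Luo et al. (2026) obtain calendar consistency from independent multiplicative increments. To my knowledge, the joint restrictions on moment curves have not been studied. Several of my tools come from elsewhere. Boolean convolution is due to Speicher and Woroudi (1997). Related martingale constructions appear in Émery (1989) and Biane (1998), and Heinävaara (2026) uses divided differences to compare classical and free convolutions. The $n^{-2/3}$ bound adapts the "spread" potential of Paterson et al. (2009) and the chip game of Anderson et al. (1989). The last result combines the construction of Chacon and Walsh (1976) with a sign-change argument of the kind in Karlin and Novikoff (1963).

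## 2 Main Idea

Fix maturities $0=\tau_0<\tau_1<\dots<\tau_n$, and take interest rates and dividends to be deterministic. Let $S_i$ be the underlying price at $\tau_i$ divided by its forward price, so that $S_0=1$, and let $R_i=S_i-1$. A *smile* is a probability law $\mu$ on $(0,\infty)$ with mean one. Its put and out-of-the-money prices at strike $\kappa$ are

$$P_\mu(\kappa)=\int(\kappa-s)^+\mu(ds),\qquad O_\mu(\kappa)=P_\mu(\kappa)-(\kappa-1)^+ .$$

A finite vector $w$ of continuous weights on $(0,\infty)$ defines spanning portfolios with prices

$$\Gamma(\mu)=\int_0^\infty w(\kappa)O_\mu(\kappa)\,d\kappa=\int g\,d\mu, \tag{2.1}$$

where $g''=w$ and $g(1)=g'(1)=0$ (Bakshi and Madan (2000)). Throughout, smiles are required to make the first integral absolutely convergent. The weight $2/\kappa^2$ gives $L_i=-2\mathbb E\log S_i$, which is $\tau_i$ times the synthetic variance swap rate, or squared VIX. The weight $p(p-1)(\kappa-1)^{p-2}$ gives $m_p(i)=\mathbb ER_i^p$. Skewness is $m_3/m_2^{3/2}$ and kurtosis is $m_4/m_2^2$.

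**Definition 2.1.** A term structure $(\Gamma_1,\dots,\Gamma_n)$ is *arbitrage-free* if some strictly positive martingale with $S_0=1$ has marginals $\mu_i$ satisfying $\Gamma(\mu_i)=\Gamma_i$ for all $i$. It is *$k$-consistent* if its restriction to each set of at most $k$ maturities is arbitrage-free.

Write $\Delta_i\Gamma=\Gamma_i-\Gamma_{i-1}$ for forward prices, with $\Gamma_0=0$. Set

$$a_i=\Delta_im_2,\qquad c_i=\Delta_im_3/a_i\quad(\text{when }a_i>0).$$

Under a martingale, the calendar spread $v_i=P_{\mu_i}-P_{\mu_{i-1}}$ is continuous and nonnegative, and $\Delta_i\Gamma=\int wv_i$. If $a_i>0$, then $2v_i/a_i$ is a probability density in the variable $\kappa-1$. Its mean is $c_i/3$. Denoting its variance by $s_i^2>0$, one obtains the *calendar inequality*

$$\Delta_im_4=\tfrac23a_ic_i^2+6a_is_i^2>\tfrac23a_ic_i^2 . \tag{2.2}$$

At a single maturity, Pearson's inequality reads $m_4\ge m_3^2/m_2+m_2^2$. I call its strict counterpart for increments the *forward Pearson inequality*:

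$$\Delta_im_4>a_ic_i^2+\Delta_i(m_2^2). \tag{2.3}$$

Section 3 shows that (2.3) is sufficient, apart from the positivity of prices.

The difficulty lies between (2.2) and (2.3). When (2.2) is nearly tight, $v_i$ is concentrated in a narrow spike. Put prices must remain convex, so the spike uses up probability mass near one strike. A smile can supply that mass for a few small spikes but may be unable to supply it for many. A test on $k$ maturities sees at most $k$ of the spikes, and Section 4 turns this observation into exact constants.

## 3 Constructing Arbitrage-Free Term Structures

### 3.1 A Building Block: Boolean Cumulants

With $m_0=1$ and $m_1=0$, the Boolean cumulants $r_2,r_3,\dots$ are defined by

$$m_p=\sum_{j=2}^p r_j\,m_{p-j},\qquad p\ge2. \tag{3.1}$$

Thus $r_2=m_2$, $r_3=m_3$, $r_4=m_4-m_2^2$, and $r_5=m_5-2m_2m_3$. Call a measure $\rho$ *admissible* if it is nonnegative, has finite support in $(-1,\infty)$, and satisfies

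$$\int\frac{\rho(dx)}{1+x}<1 .$$

**Lemma 3.1.** *(i) For each admissible $\rho$ there is a finitely supported smile $\mu[\rho]$ whose return satisfies*

$$\mathbb E\frac1{z-R}=\Big(z-\int\frac{\rho(dx)}{z-x}\Big)^{-1} \tag{3.2}$$

*as an identity of rational functions. Its Boolean cumulants are $r_p=\int x^{p-2}\rho(dx)$. Every finitely supported smile has this form.*

*(ii) If $\rho\le\tilde\rho$ are admissible, then $P_{\mu[\rho]}\le P_{\mu[\tilde\rho]}$.*

*Proof.* Appendix A. □

Part (i) is the finite-support form of the representation in Speicher and Woroudi (1997). Part (ii) is what makes it useful here: adding mass to $\rho$ at any location weakly raises option prices at every strike.

**Proposition 1.** *Fix $d\ge2$ and a term structure of $(m_2,\dots,m_d)$. Suppose that there are nonnegative measures $\rho_1,\dots,\rho_n$ with an admissible sum such that*

$$\Delta_ir_p=\int x^{p-2}\rho_i(dx),\qquad 2\le p\le d,\quad 1\le i\le n .$$

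*Then the term structure is arbitrage-free. For $n=1$ the condition is also necessary.*

*Proof.* Appendix B. □

Each period contributes one ordinary truncated moment problem. The periods interact only through the admissibility budget.

### 3.2 Variance, Skewness, Kurtosis, and the VIX

For $d=4$ the budget can be written in terms of the data.

**Assumption 3.2.** $a_i>0$ and $c_i>-1$ for all $i$, and $\sum_{i=1}^n a_i/(1+c_i)<1$.

The assumption does not involve kurtosis. It holds, for example, when $m_2$ is strictly increasing, $m_2(n)<1/2$, and every $c_i\ge-1/2$. Under it, define

$$\Lambda_i=2\int_1^\infty\bigg[\Big(y-\sum_{j\le i}\frac{a_j}{y+c_j}\Big)^{-1}-\frac1y\bigg]dy,\qquad \Lambda_0=0. \tag{3.3}$$

**Proposition 2.** *Suppose that Assumption 3.2 holds and that (2.3) holds for every $i$. Then $(m_2,m_3,m_4)$ is arbitrage-free. If also $\Delta_iL>\Delta_i\Lambda$ for every $i$, then $(L,m_2,m_3,m_4)$ is arbitrage-free.*

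*Proof.* Appendix B. □

**Remark 3.3.** Subtracting ordinary cumulants across maturities amounts to treating return increments as independent. Pearson's inequality for an independent increment requires

$$\Delta_im_4\ge a_ic_i^2+a_i^2+6a_im_2(i-1).$$

The right side of (2.3) is the same expression with 6 replaced by 2. Proposition 2 therefore certifies curves that no independent-increment model for $R$ can match.

## 4 The Limits of Local Tests

### 4.1 An Inequality Across Many Maturities

The next restriction applies to any collection of periods, adjacent or not.

**Proposition 3.** *Let $(m_2,m_3,m_4)$ be arbitrage-free with $V=m_2(n)>0$. For $I\subseteq\{1,\dots,n\}$, let $A_I$, $B_I$, and $C_I$ be the sums over $i\in I$ of $\Delta_im_2$, $\Delta_im_3$, and $\Delta_im_4$. Then*

$$C_I\ \ge\ \frac{B_I^2}{V}+\big[(3A_I-2V)^+\big]^2 . \tag{4.1}$$

*Proof.* Appendix B. □

Taking every period recovers Pearson's inequality. The proof also identifies the trade that exploits a violation. It holds static positions in the three moment contracts and rebalances a forward position at the maturities.

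### 4.2 The Exact Kurtosis Adjustment

**Proposition 4.** *Fix an integer $k\ge2$ and constants $\alpha,\beta\ge0$. The following are equivalent.*

*(a) For every $n$ and every $k$-consistent term structure $(m_2,m_3,m_4)$ satisfying Assumption 3.2, the term structure $(m_2,\,m_3,\,\alpha m_4+\beta m_2^2)$ is arbitrage-free.*

*(b) $\alpha\ge3/2$ and $\beta\ge1$.*

*Proof.* Appendix B. □

The adjustment leaves variance and skewness unchanged and maps kurtosis to $\alpha\times\text{kurtosis}+\beta$. The case $(\alpha,\beta)=(1,0)$ shows that there is no $k$ for which $k$-consistency excludes arbitrage. Hence no list of conditions, each involving at most $k$ maturities, is both necessary and sufficient on all grids.

**Remark 4.1.** The counterexamples have forward prices that alternate between two values, and their number of maturities grows with $k$. In levels, the unadjusted curves lie within $O(1/n)$ of an arbitrage-free term structure. The violation of (4.1) nonetheless stays bounded away from zero as the grid is refined, because it accumulates across forward contracts.

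### 4.3 How Tight Is the Calendar Inequality?

Suppose all $a_i>0$, and define the total slack in (2.2) by

$$\Sigma=\sum_{i=1}^n\big(\Delta_im_4-\tfrac23a_ic_i^2\big).$$

**Proposition 5.** *Every arbitrage-free $(m_2,m_3,m_4)$ on $n$ maturities with all $a_i>0$ satisfies*

$$\Sigma\ge0.7\,n^{-2/3}\,m_2(n)^2 .$$

*For each $n$, some such term structure satisfies $\Sigma\le2\,n^{-2/3}\,m_2(n)^2$.*

*Proof.* Appendix B. □

On a fine grid, then, the calendar inequalities can be almost tight in aggregate. Since (2.3) implies $\Sigma>m_2(n)^2$, the examples also show that (2.3) is not necessary in general.

## 5 Application: The VIX and Log-Return Portfolios

The constants above are specific to simple returns, but the failure of local tests is more general. Call three weights a *quadratic triple* if they span the same space as

$$w_0,\qquad w_0h,\qquad w_0h^2,$$

where $w_0>0$ is continuous and $h$ is continuous and strictly increasing. Three examples follow.

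| Portfolios | $w_0(\kappa)$ | $h(\kappa)$ |
|---|---|---|
| $m_2,\ m_3,\ m_4$ | $1$ | $\kappa$ |
| $\log S,\ \log^2S,\ \log^3S$ | $\kappa^{-2}$ | $\log\kappa$ |
| $\log S,\ S\log S,\ S^2$ | $\kappa^{-2}$ | $\kappa$ |

The second row determines the VIX and the variance and skewness of log returns. The third consists of the VIX, the gamma swap portfolio, and simple variance.

**Proposition 6.** *Suppose that the weights are linearly independent and that their span contains a quadratic triple. For every $k$ there is a $k$-consistent term structure on a finite grid that lies outside the closure of the arbitrage-free term structures on that grid.*

*Proof.* Appendix B. □

The last result shows how much information can pass from one maturity to the next.

**Proposition 7.** *Fix a quadratic triple, a smile $\mu$, and maturities $\tau_1<\tau_2<\cdots$ increasing to $T$. There is a strictly positive martingale on these maturities and $T$, with $S_T\sim\mu$, whose three term structures determine all of its marginals. Moreover, if the term structures of a sequence of such martingales converge to these at each maturity, then the marginals converge weakly at each maturity. If $\mu$ has $n+1$ atoms, the same holds on a grid of $n$ maturities with $S_n\sim\mu$.*

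*Proof.* Appendix B. □

These term structures are special, and the proposition does not say that typical curves identify the smile. Its implication concerns the choice of model. At one maturity, smiles with at most five atoms attain every feasible price vector of the triple, by (F3) below. Across maturities, martingales with marginals in a given family can approximate every arbitrage-free term structure only if the family is weakly dense among smiles.

## 6 Conclusion

For simple-return moments, the calendar inequality is necessary, and the forward Pearson inequality is sufficient under Assumption 3.2. The adjustment $\tfrac32\times\text{kurtosis}+1$ carries the first into the second. No test on a bounded number of maturities permits a smaller affine adjustment. Both (2.3) and (4.1) can be evaluated directly on estimated curves.

I do not give a closed-form condition that is both necessary and sufficient. Any such condition must link arbitrarily many maturities. An explicit analogue of Proposition 2 for log-return moments also remains open.

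## References

Anderson R, Lovász L, Shor P, Spencer J, Tardos É, Winograd S. 1989. Disks, balls, and walls: Analysis of a combinatorial game. *American Mathematical Monthly* **96**: 481–493.

Bakshi G, Kapadia N, Madan D. 2003. Stock return characteristics, skew laws, and the differential pricing of individual equity options. *Review of Financial Studies* **16**: 101–143.

Bakshi G, Madan D. 2000. Spanning and derivative-security valuation. *Journal of Financial Economics* **55**: 205–238.

Bertsimas D, Popescu I. 2002. On the relation between option and stock prices: A convex optimization approach. *Operations Research* **50**: 358–374.

Biane P. 1998. Processes with free increments. *Mathematische Zeitschrift* **227**: 143–174.

Carr P, Madan D. 2005. A note on sufficient conditions for no arbitrage. *Finance Research Letters* **2**: 125–130.

Chacon RV, Walsh JB. 1976. One-dimensional potential embedding. *Séminaire de Probabilités* **X**: 19–23.

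Cousot L. 2007. Conditions on option prices for absence of arbitrage and exact calibration. *Journal of Banking & Finance* **31**: 3377–3397.

Davis M, Hobson D. 2007. The range of traded option prices. *Mathematical Finance* **17**: 1–14.

Davis M, Obłój J, Raval V. 2014. Arbitrage bounds for prices of weighted variance swaps. *Mathematical Finance* **24**: 821–854.

De Vries T. 2026. Recovering risk-neutral moments from options. arXiv:2601.14852.

Émery M. 1989. On the Azéma martingales. *Séminaire de Probabilités* **XXIII**: 66–87.

Gormsen NJ, Jensen CS. 2023. Higher-moment risk. Working paper.

Heinävaara O. 2026. Convolution comparison measures. arXiv:2602.10373.

Karlin S, Novikoff A. 1963. Generalized convex inequalities. *Pacific Journal of Mathematics* **13**: 1251–1279.

Kolesnikov AV, Novikova AV, Sokolov KO. 2026. Duality for a martingale transport problem with moment constraints. arXiv:2609.03187.

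Luo H, et al. 2026. Arbitrage-free implied volatility surface reconstruction via additive martingales. arXiv:2610.25671.

Martin I. 2017. What is the expected return on the market? *Quarterly Journal of Economics* **132**: 367–433.

Paterson M, Peres Y, Thorup M, Winkler P, Zwick U. 2009. Maximum overhang. *American Mathematical Monthly* **116**: 763–787.

Pearson K. 1916. Mathematical contributions to the theory of evolution, XIX. *Philosophical Transactions of the Royal Society A* **216**: 429–457.

Richter H. 1957. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM* **3**: 147–162.

Rockafellar RT. 1970. *Convex Analysis*. Princeton University Press.

Speicher R, Woroudi R. 1997. Boolean convolution. *Fields Institute Communications* **12**: 267–279.

Strassen V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* **36**: 423–439.

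Vogt E. 2014. Option-implied term structures. Federal Reserve Bank of New York Staff Report 706.

## A Definitions and Preliminary Results

### A.1 Standard Facts

For every smile, $0\le O_\mu(\kappa)\le\min(\kappa,1)$, and $O_\mu(\kappa)\to0$ as $\kappa\to\infty$. I also use three published results.

**(F1)** A finite or infinite sequence of smiles $\mu_1,\mu_2,\dots$ is the sequence of marginals of a martingale started at one if and only if $P_{\mu_1}\le P_{\mu_2}\le\cdots$ (Strassen (1965)).

**(F2)** A convex subset of Euclidean space has the same interior as its closure (Rockafellar (1970, Theorem 6.3)).

**(F3)** Given a measure and $N$ integrable functions, some nonnegative measure with at most $N$ atoms on the same space assigns them the same integrals (Richter (1957)).

### A.2 Boolean Smiles

**Proof of Lemma 3.1.** (i) Write $\rho=\sum_{j=1}^N\omega_j\delta_{x_j}$, allowing zero weights and repeated points. Put $u=(\sqrt{\omega_j})_{j\le N}$ and

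$$J(\rho)=\begin{pmatrix}0&u'\\ u&\operatorname{diag}(x_1,\dots,x_N)\end{pmatrix}.$$

Let $e$ be the first coordinate vector, and give $R$ the spectral law defined by $\mathbb Ef(R)=e'f(J)e$. Then $\mathbb ER=0$, and the Schur complement formula gives (3.2). The same formula shows that $\mathrm{Id}+J$ is positive definite exactly when all $x_j>-1$ and $\sum_j\omega_j/(1+x_j)<1$. Thus the law of $1+R$ is a smile.

Let $G(z)=\sum_{p\ge0}m_pz^{-p-1}$ denote the left side of (3.2), so that

$$zG(z)-1=G(z)\int\frac{\rho(dx)}{z-x}.$$

Comparing coefficients of $z^{-p}$ gives (3.1) with $r_p=\int x^{p-2}\rho(dx)$.

Conversely, take a finitely supported smile and consider multiplication by $R$ on its $L^2$ space. Form an orthonormal basis from the constant function and eigenvectors of the compression of this operator to the orthogonal complement of the constants. With suitable signs, its matrix has the form $J(\rho)$. Since $1+R>0$, the matrix $\mathrm{Id}+J(\rho)$ is positive definite, so $\rho$ is admissible.

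(ii) Let $\sigma=\tilde\rho-\rho$ and $\rho_t=\rho+t\sigma$ for $t\in[0,1]$. Build each $J(\rho_t)$ on the support of $\tilde\rho$, and let $b=\max_t\|J(\rho_t)\|$. Write $\pi_t$ for the law of the return and $G_t$ for its transform (3.2). The measures $\rho_t$, $\sigma$, and $\pi_t$ are all supported in $[-b,b]$. On the circle $|z|=b+1$,

$$\partial_tG_t(z)=G_t(z)^2\int\frac{\sigma(dx)}{z-x}.$$

For a polynomial $f$, Cauchy's formula gives $\int f\,d\pi_t=(2\pi\mathrm i)^{-1}\oint fG_t\,dz$. Hence

$$\frac d{dt}\int f\,d\pi_t=\iiint\bigg[\frac1{2\pi\mathrm i}\oint\frac{f(z)\,dz}{(z-x)(z-y)(z-y')}\bigg]\sigma(dx)\,\pi_t(dy)\,\pi_t(dy').$$

The bracket is the second divided difference of $f$ at $x,y,y'$, which equals $f''(\zeta)/2$ for some $\zeta\in[-b,b]$. So $\int f\,d\pi_0\le\int f\,d\pi_1$ whenever $f$ is convex on $[-b,b]$. The Bernstein polynomials of a put payoff on this interval are convex and converge to it uniformly. This proves (ii). □

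### A.3 Alternating Term Structures

Define the convex cone

$$\mathcal C=\Big\{\int w\varphi\,d\kappa:\ \varphi\in C_c^2(0,\infty),\ \varphi\ge0\Big\}.$$

**Lemma A.1.** *Let $\nu_0$ be a smile with a continuous, strictly positive density. Let $\nu$ be a smile with $\Gamma(\nu)=\xi+\xi'$, where $\xi,\xi'\in\mathcal C$. Fix $\eta\in(0,1)$ and $k$. For all large $N$, the term structure on $2N+1$ maturities given by*

$$\Delta_1\Gamma=\eta\,\Gamma(\nu_0),\qquad\Delta_{2j}\Gamma=\lambda\xi,\qquad\Delta_{2j+1}\Gamma=\lambda\xi',\qquad 1\le j\le N,$$

*with $\lambda=(1-\eta)/N$, is $k$-consistent.*

*Proof.* Write $\xi=\int w\varphi$ and $\xi'=\int w\psi$ as in the definition of $\mathcal C$. Take $N$ so large that $k\lambda(|\varphi''|+|\psi''|)$ is everywhere at most the density of $\nu_0$.

Given a set of at most $k$ maturities, call $j$ *marked* if $2j$ belongs to it. Set $O_1=\eta O_{\nu_0}$. For marked $j$, add $\lambda\varphi$ in period $2j$ and $\lambda\psi$ in period $2j+1$. For unmarked $j$, add nothing in period $2j$ and $\lambda O_\nu$ in period $2j+1$. The resulting functions $O_i$ increase with $i$. The prices $\int wO_i$ agree with the term structure at all odd maturities and at all selected even ones.

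The signed density $\varphi''$ has zero mass, zero mean, and put function $\varphi$, and the same holds for $\psi$. Thus $O_i$ is the out-of-the-money function of

$$\eta\nu_0+\theta\nu+(1-\eta-\theta)\delta_1+(\theta_1\varphi''+\theta_2\psi'')\,d\kappa$$

for some $\theta\in[0,1-\eta]$ and $\theta_1,\theta_2\in[0,k\lambda]$. This measure is nonnegative by the choice of $N$, so it is a smile. Now apply (F1). □

### A.4 An Energy Bound for Calendar Spreads

**Lemma A.2.** *For a strictly positive martingale with $S_0=1$ and $V=m_2(n)<\infty$,*

$$\sum_{i=1}^n\int(v_i')^2\,d\kappa\le\sqrt{V/2}.$$

*Proof.* Let $F_i$ be the distribution function of $S_i$, and let $H_i=\int F_i(1-F_i)\,d\kappa$. Then $H_0=0$. For an independent copy $S_n'$ of $S_n$,

$$H_n=\tfrac12\mathbb E|S_n-S_n'|\le\sqrt{V/2}.$$

The derivative $v_i'=F_i-F_{i-1}$ is integrable, and $\int v_i'=0$. Fubini's theorem gives $\int v_i'(1-F_i)=\mathbb Ev_i(S_i)$. Therefore

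$$H_i-H_{i-1}-\int(v_i')^2=\int v_i'(1-2F_i)=2\,\mathbb Ev_i(S_i)\ge0 .$$

Summing over $i$ proves the claim. □

## B Derivation of Main Results

### B.1 Sufficient Conditions

**Proof of Proposition 1.** Put $\mu_i=\mu[\rho_1+\dots+\rho_i]$. By Lemma 3.1(i), $\mu_i$ has the prescribed Boolean cumulants up to order $d$. By (3.1), it has the prescribed moments. Lemma 3.1(ii) and (F1) supply the martingale.

For necessity when $n=1$, use (F3) to replace the smile by a finitely supported one with the same moments up to order $d$. Then apply the last statement of Lemma 3.1(i). □

**Proof of Proposition 2.** It suffices to prove the second statement, since a curve $L$ with $\Delta_iL>\Delta_i\Lambda$ can always be chosen. Use forward prices as coordinates, and let $\mathcal A\subset\mathbb R^{4n}$ be the set of arbitrage-free term structures of $(L,m_2,m_3,m_4)$. Mixtures of martingale laws are martingale laws, so $\mathcal A$ is convex.

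*Step 1: The case of equality.* Take $\rho_i=a_i\delta_{c_i}$ in the preceding proof. Assumption 3.2 says that $\sum_i\rho_i$ is admissible. The resulting martingale has the given $m_2$ and $m_3$. It also has $\Delta_ir_4=a_ic_i^2$, which is (2.3) with equality. Next,

$$-\log(1+R)=\int_1^\infty\Big(\frac1{y+R}-\frac1y\Big)dy,$$

so (3.2) at $z=-y$ gives $L_i=\Lambda_i$. In particular, $\Lambda_i=-2e'\log(\mathrm{Id}+J)e$ with $J=J(\rho_1+\dots+\rho_i)$. This is continuous in $(a,c)$ under Assumption 3.2.

*Step 2: Raising one forward price.* Let $x\in\overline{\mathcal A}$ and $t>0$. Let $e_*$ be the unit vector of either $\Delta_iL$ or $\Delta_im_4$. Consider a martingale that moves only in period $i$, as follows.

- For $\Delta_iL$, let $S_i$ equal $e^{-t/\varepsilon}$ or $2-e^{-t/\varepsilon}$ with equal probabilities. Then $L_i=t/\varepsilon+O(1)$, and the moments are bounded.
- For $\Delta_im_4$, let $R_i$ have mean zero and values $-1/2$ and $b=(2t/\varepsilon)^{1/3}$. As $\varepsilon\to0$, $m_4\sim b^3/2$, while $m_2$ and $m_3$ are $O(b^2)$ and $L_i$ is bounded.

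In both cases its term structure $y_\varepsilon\in\mathcal A$ satisfies $\varepsilon y_\varepsilon\to te_*$. Hence

$$x+te_*=\lim_{\varepsilon\to0}\big[(1-\varepsilon)x+\varepsilon y_\varepsilon\big]\in\overline{\mathcal A}.$$

*Step 3: Exact attainment.* The hypotheses of the proposition define an open subset of $\mathbb R^{4n}$. By Steps 1 and 2 it is contained in $\overline{\mathcal A}$. By (F2) it is contained in $\mathcal A$. □

### B.2 Necessary Conditions and Sharp Constants

**Proof of Proposition 3.** Fix $c\in\mathbb R$ and $b\ge0$, and put $\ell=\sqrt{c^2/4+b}$. Define

$$f(x)=(x^2-cx-b)^2=\big((x-c/2)^2-\ell^2\big)^2 .$$

Let $\tilde f=f$ on $|x-c/2|\le\ell$, and let $\tilde f(x)=4\ell^2(|x-c/2|-\ell)^2$ elsewhere. Then $\tilde f\ge0$, $\tilde f(0)=b^2$, and $\tilde f$ is $C^2$ with $\tilde f''=\min(f'',8\ell^2)$.

Set $q_i=f$ for $i\in I$ and $q_i(x)=4\ell^2x^2$ for $i\notin I$. Each $q_i-\tilde f$ is convex. Along every path, therefore,

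$$b^2+\sum_{i=1}^n\big[q_i(R_i)-q_i(R_{i-1})\big]-\sum_{i=1}^n(q_i-\tilde f)'(R_{i-1})\,(R_i-R_{i-1})\ \ge\ \tilde f(R_n)\ \ge\ 0 .$$

The left side is the payoff of the trade described in the text. Fourth moments are finite, so the second sum has mean zero. Taking expectations gives

$$0\le b^2+C_I-2cB_I+(c^2-2b)A_I+(c^2+4b)(V-A_I).$$

The right side equals $C_I+(c^2V-2cB_I)+\big(b^2-2b(3A_I-2V)\big)$. Choosing $c=B_I/V$ and $b=(3A_I-2V)^+$ yields (4.1). □

**Proof of Proposition 4.** *(b) implies (a).* Since $k\ge2$, inequality (2.2) holds in every period. Also $\Delta_i(m_2^2)>0$. Therefore

$$\alpha\Delta_im_4+\beta\Delta_i(m_2^2)>a_ic_i^2+\Delta_i(m_2^2),$$

and Proposition 2 applies.

*(a) implies (b).* Fix $A\in(0,1/2)$, $c\ge0$, and $\varepsilon\in(0,1/4)$. In the coordinates $(m_2,m_3,m_4)$, put

$$\xi=\big(A,\ Ac,\ \tfrac23Ac^2+\varepsilon\big),\qquad\xi'=\big(\varepsilon,\ \varepsilon c,\ c^2+1\big).$$

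*Step 1: Both vectors lie in $\mathcal C$.* Each has the form $(a,ac,\tfrac23ac^2+6as^2)$ with $a,s>0$. It suffices to find a smooth, compactly supported probability density on $(-1,\infty)$ with mean $c/3$ and variance $s^2$, and to multiply it by $a/2$. Take a smooth symmetric density of half-width less than $\min(s,1/4)$. Convolve it with the two-point law that has mean $c/3$, lower atom $c/3-1/2$, and the remaining variance.

*Step 2: A $k$-consistent term structure.* Since $A+\varepsilon<1$, the vector $\xi+\xi'$ satisfies the hypotheses of Proposition 2 with $n=1$. It therefore equals $\Gamma(\nu)$ for some smile $\nu$. Let $\nu_0$ be the lognormal smile with $m_2=1$, whose third moment $m_3$ is positive. Lemma A.1 with $\eta=\varepsilon$ gives a $k$-consistent term structure. It has all $a_i>0$, all $c_i\ge0$, and

$$V=m_2(n)=\varepsilon+(1-\varepsilon)(A+\varepsilon)<1 .$$

Thus it satisfies Assumption 3.2.

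*Step 3: The constants.* By (a), the adjusted term structure is arbitrage-free. Apply Proposition 3 to it, with $I$ the set of even periods. Here

$$A_I=(1-\varepsilon)A,\qquad B_I=(1-\varepsilon)Ac,\qquad C_I\le\alpha\big(\tfrac23Ac^2+\varepsilon\big)+\beta V^2 .$$

These expressions do not depend on the number of maturities. Letting $\varepsilon\to0$ in (4.1) gives

$$\tfrac23\alpha Ac^2+\beta A^2\ge Ac^2+A^2 .$$

Taking $c=0$ gives $\beta\ge1$. Taking $c=1$, dividing by $A$, and letting $A\to0$ gives $\alpha\ge3/2$. □

**Proof of Proposition 5.** Write $V=m_2(n)$. By (2.2), $\Sigma=6\sum_ia_is_i^2$.

*Step 1: Lower bound.* Fix $i$, and center the strike by setting $x=\kappa-1-c_i/3$. Extend $v_i$ by zero to $\kappa\le 0$. With $b^2=7s_i^2$, let $\chi(x)=x(b^2-x^2)^+/3$. Then $\chi'(x)\ge b^2/3-x^2$ almost everywhere, and $\int\chi^2=16b^7/945$. Hence

$$\tfrac23a_is_i^2\le\int\chi'v_i=-\int\chi v_i'\le\Big(\frac{16b^7}{945}\Big)^{1/2}\Big(\int(v_i')^2\Big)^{1/2}.$$

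It follows that

$$\int(v_i')^2\ge\frac{15}{4\cdot7^{5/2}}\,\frac{a_i^2}{s_i^3}\ge\frac{a_i^2}{35\,s_i^3}.$$

Lemma A.2 now gives $\sum_ia_i^2s_i^{-3}\le25\sqrt V$. By Hölder's inequality,

$$V=\sum_i(a_is_i^2)^{3/7}(a_i^2s_i^{-3})^{2/7}\le(\Sigma/6)^{3/7}\,(25\sqrt V)^{2/7}\,n^{2/7}.$$

Thus $\Sigma\ge6\cdot625^{-1/3}n^{-2/3}V^2\ge0.7\,n^{-2/3}V^2$.

*Step 2: Upper bound.* Let $N=\lceil3n^{1/3}\rceil$. Then $3\le N\le4n^{1/3}$ and $N^3-N\ge\frac89N^3\ge24n$. Place $N$ chips at $0\in\mathbb Z$. A move takes two chips on the same site and sends one to each neighboring site, which raises the sum of squared positions by 2.

If no move is available, the positions are distinct integers, so their squares sum to at least $(N^3-N)/12\ge2n$. Hence $n$ successive moves can be made. Fix $\delta\in(0,1/n)$, and give $R_i$ the law of $\delta$ times the position of a uniformly chosen chip after $i$ moves.

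These laws define smiles. Each $v_i$ is a tent of half-width $\delta$ and height $\delta/N$, so (F1) applies. Moreover $a_i=2\delta^2/N$ and $s_i^2=\delta^2/6$. Therefore

$$\frac{\Sigma}{V^2}=\frac{\delta^2}{V}=\frac N{2n}\le2n^{-2/3}.\qquad\square$$

### B.3 General Portfolios

**Proof of Proposition 6.** Let $w_*=w_0\,(h-h(1))^2$. Both $w_0$ and $w_*$ lie in the span of the weights. Denote the corresponding linear combinations of prices by $\Gamma^0$ and $\Gamma^*$.

*Step 1: A necessary condition.* Under a martingale, any set $I$ of periods satisfies $0\le\sum_{i\in I}v_i\le O_{\mu_n}\le1$. For $\delta\in(0,1)$, put $q_\delta=\min_\pm(h(1\pm\delta)-h(1))^2>0$. Since $w_0\le w_*/q_\delta$ outside $[1-\delta,1+\delta]$,

$$\sum_{i\in I}\Delta_i\Gamma^0\le\int_{1-\delta}^{1+\delta}w_0\,d\kappa+\frac1{q_\delta}\sum_{i\in I}\Delta_i\Gamma^* . \tag{B.1}$$

This inequality extends to the closure of the arbitrage-free set.

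*Step 2: An interior point of $\mathcal C$.* Choose a smile $\nu_0$ with a continuous positive density that decays fast enough at $0$ and $\infty$ for (2.1) to converge absolutely. Suppose that $\Gamma(\nu_0)$ is not interior to $\overline{\mathcal C}$. Then some $y\ne0$ satisfies $y'\xi\ge0$ on $\mathcal C$ and $y'\Gamma(\nu_0)\le0$. The first property gives $y'w\ge0$. Since $O_{\nu_0}>0$, the second then forces $y'w\equiv0$, contrary to linear independence. By (F2), $\Gamma(\nu_0)$ is interior to $\mathcal C$.

*Step 3: A violation.* Choose $A>0$ so small that $\Gamma(\nu_0)-Aw(1)$ is also interior to $\mathcal C$. Then choose $\delta$ with $\int_{1-\delta}^{1+\delta}w_0<Aw_0(1)/4$. Let $\varphi\ge0$ be a smooth function of integral $A$ supported near one, and put $\xi=\int w\varphi$. If the support is small enough, $\xi'=\Gamma(\nu_0)-\xi$ lies in $\mathcal C$.

Lemma A.1 with $\nu=\nu_0$ and $\eta=1/2$ gives a $k$-consistent term structure. For the even periods, the two sums in (B.1) are $\frac12\int w_0\varphi$ and $\frac12\int w_*\varphi$. As the support of $\varphi$ shrinks, they tend to $Aw_0(1)/2$ and $0$. So (B.1) fails for sufficiently narrow $\varphi$. □

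**Proof of Proposition 7.** *Step 1: Construction.* Enumerate the positive rationals as $q_1,q_2,\dots$, and define the lines

$$\ell_i(\kappa)=\int_{(0,q_i]}(\kappa-s)\,\mu(ds).$$

Each lies below $P_\mu$ and touches it at $q_i$. Following Chacon and Walsh (1976), set $P_0(\kappa)=(\kappa-1)^+$ and $P_i=\max(P_{i-1},\ell_i)$.

If $\ell_i$ has slope zero or one, then $\ell_i\le P_0$. Otherwise $\ell_i<P_0$ near $0$ and near $\infty$. Since $\ell_i-P_{i-1}$ is concave, the set $U_i=\{\ell_i>P_{i-1}\}$ is therefore empty or an interval with compact closure in $(0,\infty)$. It follows that each $P_i$ is the put function of a finitely supported smile.

The $P_i$ increase to a convex function that agrees with $P_\mu$ on the rationals, and hence everywhere. By (F1) they come from a positive martingale. Its almost sure limit $S_T$ has law $\mu$. Since $\mu$ has mean one, the convergence holds in $L^1$, and the martingale extends to $T$. If $\mu$ has $n+1$ atoms, use instead the $n$ lines that form the graph of $P_\mu$ between consecutive atoms. Then $P_n=P_\mu$.

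*Step 2: Identification.* Take a sequence of strictly positive martingales whose term structures converge to those just constructed. Their put functions are 1-Lipschitz and lie between $P_0$ and $\kappa$. Every subsequence therefore has a further subsequence along which they converge locally uniformly at all maturities. The limits $\tilde P_i$ are convex and increase with maturity.

Let $\omega$ be any weight in the span of the triple that is nonnegative outside a compact subset of $(0,\infty)$. Fatou's lemma, applied to the out-of-the-money functions, gives

$$\int\omega\,(\tilde P_i-P_i)\,d\kappa\le0 . \tag{B.2}$$

Suppose inductively that $\tilde P_{i-1}=P_{i-1}$, and let $D=\tilde P_i-P_i$. Off $U_i$ we have $D=\tilde P_i-\tilde P_{i-1}\ge0$. On $U_i$, the function $D$ is convex because $P_i$ is linear there. So $\{D<0\}$ is either empty or an interval $(u_1,u_2)\subseteq U_i$.

In the first case take $\omega=w_0$. In the second take

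$$\omega=w_0\,\big(h-h(u_1)\big)\big(h-h(u_2)\big).$$

In both cases $\omega D\ge0$, and $\omega$ has at most two zeros. Then (B.2) and continuity force $D\equiv0$, which completes the induction.

At maturity $T$, the limit satisfies $\tilde P_T\ge\sup_iP_i=P_\mu$. Inequality (B.2) at $T$, with $\omega=w_0$, gives equality. All subsequential limits thus coincide, so the put functions converge and the marginals converge weakly. Applying this to a constant sequence shows that the term structures determine the marginals. □
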